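\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}

\newcommand{\p}{\bm{\mu}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\nb}{\mathbf{n}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\et}{\bm{\eta}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\spn}{sp}

\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Notation}{Notation}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\title{Stationary Generalized Linear Switched Systems with white inputs
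uncorrelated with the noise: a short proof of the output decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stationary Generalized Linear Switched Systems with admissible
switching, whose input and noise are jointly white and uncorrelated in every
mode. Rouphael, Mejari, Petreczky and Belkoura showed that the deterministic
and stochastic components of the output are generated by the noise-free and
the input-free subsystem. Conversely, realizations of the two components, the
second in innovation form, combine into a realization in innovation form. We
give a short, self-contained proof of both statements. It projects the state
equation directly, and uses neither a series expansion of the state nor
stability.
\end{abstract}

\section{Introduction}
This note concerns \emph{Generalized Linear Switched Systems (GLSSs)}, that
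is, models
\begin{equation}\label{eq:sys}
\mathbf{S}\left\{
\begin{aligned}
&\xb(t+1)=\sum_{\sigma\in\Sigma}
 \big(A_\sigma\xb(t)+B_\sigma\ub(t)+K_\sigma\vb(t)\big)\p_\sigma(t)\\
&\yb(t)=C\xb(t)+D\ub(t)+F\vb(t),\qquad t\in\mathbb{Z},
\end{aligned}\right.
\end{equation}
with constant real matrices and $\Sigma=\{1,\ldots,n_\mu\}$. The state $\xb$,
input $\ub$, noise $\vb$, output $\yb$ and switching signal
$\p=(\p_\sigma)_{\sigma\in\Sigma}$ are vector-valued stochastic processes.
Suitable choices of $\p$ give linear time-invariant (LTI), jump-Markov and
affine linear parameter-varying (LPV) systems.

\textbf{Context and motivation:}
The main result of \cite{RMPB}, its Theorems 1 and 2, reduces the realization
problem for stationary GLSSs with a white input to two problems without
input. The output is written as $\yb=\yb^d+\yb^s$, where $\yb^d$ is the part
that can be predicted from the input, and each part is realized separately.
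The minimality theory and the identification algorithm of \cite{RMPB2} rely
on this reduction.

The proof in \cite{RMPB} starts from the solution of \eqref{eq:sys}. By
stability the state is a mean-square convergent series indexed by words. The
series is projected term by term, and the two resulting series are then
recognized as state processes. The two theorems take six lemmas, together
with Lemmas 2, 3, 7 and 11 of \cite{PV}.

\textbf{Contribution:}
We show that there is no need to solve \eqref{eq:sys}. The projection which
defines $\yb^d$ commutes with the operation ``multiply by $\p_\sigma$ and
delay'', so it can be applied to the equation itself. After a lemma which
sets up the Hilbert space, one projection lemma gives both the decomposition
and its converse. No result of realization theory is quoted. Stability is
never used, so the theorems also hold without it. The argument also proves
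the predictor formula \eqref{eq:pred}, which is stated in
\cite[Theorem 2]{RMPB} but is not derived in the proof given there.

The hypotheses are those under which \cite{RMPB} argues: the switching is
admissible, the system is stationary, and input and noise are jointly white
and uncorrelated in every mode. The last condition is used in \cite{RMPB} but
is missing from the printed definition, and Example~\ref{ex} shows that both
theorems fail without it. Remark~\ref{rem:print} records this omission and
two misprints.

\textbf{Related work:}
For LTI systems the decomposition is classical \cite{PK,LP}, and our
commutation property corresponds to the absence of feedback. The LPV case
with zero-mean i.i.d.\ scheduling, including the predictor formula, is due to
Mejari and Petreczky \cite{MP}. The probabilistic framework is that of
Petreczky and Vidal \cite{PV}, and Lemma~\ref{lem:space} is an operator form
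of the part of their covariance calculus that we need.

From \cite{RMPB} we keep the use of \eqref{eq:one} to remove switching
factors, and the addition of two states in the converse. The projection lemma
adapts an idea from the Wold decomposition of one isometry \cite{Halmos}, or
of several with orthogonal ranges \cite{Frazho,Popescu}: vectors orthogonal
to all the ranges generate a reducing subspace. Our operators need not be
isometries, and no theorem of these papers is used.

\section{Preliminaries}
The notions below come from \cite{PV,MP,RMPB}.

\textbf{Probability theory:}
Processes are indexed by $\mathbb{Z}$, almost surely equal variables are
identified, and $\sigma$-algebras contain the null sets. We write
$(\rb_1,\rb_2)$ for the column obtained by stacking $\rb_1$ and $\rb_2$. The
$\sigma$-algebras $\cF^{\rb}_t$, $\cF^-_t$ and $\cF^+_t$ are generated by
$\{\rb(k)\}_{k\le t}$, $\{\p(k)\}_{k<t}$ and $\{\p(k)\}_{k\ge t}$.

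\textbf{Finite sequences:}
$\Sigma^*$ is the set of finite words over $\Sigma$, $\epsilon$ is the empty
word, and $\Sigma^+=\Sigma^*\setminus\{\epsilon\}$. The symbols
$\rho,\sigma,\tau$ denote letters.

\textbf{Switching, ZMWSSI processes and white noise:}
\begin{Assumption}\label{asm}
The variables $\p_\sigma(t)$ are square integrable. There are a set
$\mathcal{E}\subseteq\Sigma\times\Sigma$ and numbers $p_\sigma>0$,
$\alpha_\sigma\in\mathbb{R}$ such that, for all $t,\rho,\sigma,\tau$,
\begin{gather}
\textstyle\sum_{\sigma\in\Sigma}\alpha_\sigma\p_\sigma(t)=1,\label{eq:one}\\
\p_\rho(t-1)\big(E[\p_\sigma(t)\p_\tau(t)\mid\cF^-_t]
   -c_{\rho\sigma\tau}p_\sigma\big)=0.\label{eq:adm}
\end{gather}
Here $c_{\rho\sigma\tau}=1$ if $\sigma=\tau$ and
$(\rho,\sigma)\in\mathcal{E}$, and $c_{\rho\sigma\tau}=0$ otherwise.
\end{Assumption}

This assumption is in force throughout. Every admissible process in the sense
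of \cite[Definition 1]{RMPB} satisfies it: see item 4, item 3, and the second
identity of item 2 with $w=\rho$.

Let $L$ be the set of nonempty words all of whose pairs of consecutive
letters lie in $\mathcal{E}$. For a process $\rb$ put
\begin{equation}\label{eq:Z}
(Z_\sigma\rb)(t)=\rb(t-1)\p_\sigma(t-1)/\sqrt{p_\sigma},
\end{equation}
and define $\z^{\rb}_\epsilon=\rb$ and
$\z^{\rb}_{w\sigma}=Z_\sigma\z^{\rb}_w$. These are the processes $\z^{\rb}_w$
of \cite{RMPB}.

\begin{Definition}[ZMWSSI]
A process $\rb$ is \emph{zero mean wide-sense stationary w.r.t.\ $\p$
(ZMWSSI)} if the $\z^{\rb}_w$, $w\in\Sigma^*$, are zero mean, square
integrable and jointly wide-sense stationary, and if, for every $t$,
$\cF^{\rb}_t$ and $\cF^+_t$ are conditionally independent given $\cF^-_t$.
\end{Definition}

We use conditional independence in its usual equivalent form
\cite[Proposition 6.6]{Kallenberg}: for all integrable $\cF^+_t$-measurable
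$f$,
\begin{equation}\label{eq:ci}
E[f\mid\cF^{\rb}_t\vee\cF^-_t]=E[f\mid\cF^-_t].
\end{equation}

\begin{Definition}[White noise]\label{def:white}
A ZMWSSI process $\rb$ is \emph{white w.r.t.\ $\p$} if $\z^{\rb}_w(t)$ and
$\z^{\rb}_{w'}(t)$ are uncorrelated for distinct $w,w'\in\Sigma^+$, and if for
$w\in L$ the covariance of $\z^{\rb}_w(t)$ is a nonsingular matrix $Q_\sigma$
which depends only on the first letter $\sigma$ of $w$.
\end{Definition}

\textbf{Assumptions on GLSSs:}
\begin{Definition}[Stationary GLSS]\label{def:sys}
The tuple $(\{A_\sigma,K_\sigma,B_\sigma\}_{\sigma},C,D,F,\vb)$ is a
\emph{stationary GLSS (sGLSS)} of $(\yb,\ub,\p)$ if there is a process $\xb$,
called a state, for which \eqref{eq:sys} and the following conditions hold.
\begin{itemize}
\item[\textbf{1.}] $\et=(\vb,\ub)$ is white w.r.t.\ $\p$.
\item[\textbf{2.}] $(\xb,\et)$ is ZMWSSI, and for $\sigma\in\Sigma$,
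$w\in\Sigma^+$,
\[
E[\z^{\xb}_\sigma(t)\z^{\et}_\sigma(t)^T]=0,\quad
E[\et(t)\z^{\xb}_w(t)^T]=0.
\]
\item[\textbf{3.}] $\sum_\sigma p_\sigma A_\sigma\otimes A_\sigma$ has
spectral radius less than $1$.
\item[\textbf{4.}] $A_\tau[A_\sigma\ B_\sigma\ K_\sigma]=0$ whenever
$(\sigma,\tau)\notin\mathcal{E}$.
\item[\textbf{5.}] $E[\vb(t)\ub(t)^T\p_\sigma(t)^2]=0$ for all
$\sigma\in\Sigma$.
\end{itemize}
Either $\ub$ or $\vb$ may be absent. If $\ub$ is absent, we call
$(\{A_\sigma,K_\sigma\}_\sigma,C,F,\vb)$ an \emph{autonomous sGLSS (asGLSS)}
of $(\yb,\p)$.
\end{Definition}

\begin{Remark}[Comparison with the printed definitions]\label{rem:print}
Condition 4 is that of \cite[Definition 5]{RMPB} with the nonsingular factor
$Q_\sigma$ cancelled. We have made three corrections.

(i) Condition 5 is not listed there. However, the proof of
\cite[Lemma 1]{RMPB} invokes it as part of that definition, and it is
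explicit in \cite[Definition 5]{MP}.

(ii) The last identity of condition 2 is printed as
$E[\xb(t)\z^{\et}_w(t)^T]=0$. For $w=\sigma$ this reads
$[K_\sigma\ B_\sigma]Q_\sigma=0$, which by stability leaves only systems with
$\xb=0$. Our version includes these, and expresses the intended property that
the state is uncorrelated with future noise \cite[Section III]{RMPB2}.

(iii) In Definition~\ref{def:white} we added the restriction $w\in L$,
because $\z^{\rb}_w=0$ for the other nonempty words.
\end{Remark}

\section{Main result}
\begin{Notation}[Orthogonal projection $E_l$]
$E_l[\z\mid\mathfrak{S}]$ is the entrywise orthogonal projection of $\z$, in
$L^2$, onto the closed span of the entries of the random vectors in
$\mathfrak{S}$.
\end{Notation}

The \emph{deterministic} and \emph{stochastic components} of $\yb$ are
\[
\yb^d(t)=E_l[\yb(t)\mid\{\z^{\ub}_w(t)\}_{w\in\Sigma^*}],\qquad
\yb^s=\yb-\yb^d.
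\]

\begin{Theorem}[{\cite[Theorem 1]{RMPB}}]\label{thm:dec}
If \eqref{eq:sys} is an sGLSS of $(\yb,\ub,\p)$, then
\begin{align*}
\mathbf{S}_d&=(\{A_\sigma,B_\sigma\}_\sigma,C,D,\ub),\\
\mathbf{S}_s&=(\{A_\sigma,K_\sigma\}_\sigma,C,F,\vb)
\end{align*}
are asGLSSs of $(\yb^d,\p)$ and $(\yb^s,\p)$ respectively.
\end{Theorem}

See Appendix~\ref{app:dec} for the proof. The converse involves the
\emph{innovation} of $\yb^s$,
\[
\eb^s(t)=\yb^s(t)-E_l[\yb^s(t)\mid\{\z^{\yb^s}_w(t)\}_{w\in\Sigma^+}].
\]

\begin{Theorem}[{\cite[Theorem 2]{RMPB}}]\label{thm:conv}
Suppose that $(\yb,\ub,\p)$ has an sGLSS, and that
\begin{align*}
\hat{\mathbf{S}}_d&=(\{\hat A_\sigma,\hat B_\sigma\}_\sigma,\hat C,\hat D,\ub),\\
\hat{\mathbf{S}}_s&=(\{\hat A_\sigma,\hat K_\sigma\}_\sigma,\hat C,I,\eb^s)
\end{align*}
are asGLSSs of $(\yb^d,\p)$ and $(\yb^s,\p)$ respectively. Then
$\hat{\mathbf{S}}=(\{\hat A_\sigma,\hat K_\sigma,\hat B_\sigma\}_\sigma,
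\hat C,\hat D,I,\eb^s)$ is an sGLSS of $(\yb,\ub,\p)$. Moreover,
$\eb^s=\yb-\hat\yb$, where
\begin{equation}\label{eq:pred}
\hat\yb(t)=E_l[\yb(t)\mid
\{\z^{\yb}_w(t),\z^{\ub}_w(t)\}_{w\in\Sigma^+}\cup\{\ub(t)\}].
\end{equation}
\end{Theorem}

See Appendix~\ref{app:conv} for the proof. In the language of \cite{RMPB},
$\hat{\mathbf{S}}$ is in \emph{innovation form}. The corollaries of
\cite{RMPB} on existence, minimality and isomorphism combine these theorems
with the realization theory of \cite{PV}. We do not revisit them.

\begin{Remark}[Stability is not needed]
The proofs only copy conditions 3 and 4 from the given systems to the new
ones. Both theorems therefore remain true if these conditions are deleted
from Definition~\ref{def:sys}. In that setting the state need not be a series
in $\ub$ and $\vb$ at all. For instance, with $n_\mu=1$, $\p_1=1$, $A_1=1$ and
$B_1=K_1=0$, it can be a random constant independent of $\et$.
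\end{Remark}

\begin{Example}[Condition 5 is needed]\label{ex}
Let $\bt,\ub,\nb$ be independent i.i.d.\ sequences, with $\bt(t)$ uniform on
$\{\pm1\}$ and $\ub(t),\nb(t)$ standard normal. For $i,j=\pm1$ let
$\p_{(j,i)}(t)$ be the indicator of $\{\bt(t+1)=j,\ \bt(t)=i\}$. This is
admissible with $p_\sigma=1/2$ \cite[Example 3]{RMPB}. Take
$\vb=\bt\ub+\nb$, $A_\sigma=D=0$, $B_{(j,i)}=-i$ and $K_\sigma=C=F=1$. Then
\[
\xb(t)=\nb(t-1),\quad \yb(t)=\nb(t-1)+\nb(t)+\bt(t)\ub(t),
\]
and conditions 1--4 hold with
$Q_{(j,i)}=\frac12\left[\begin{smallmatrix}2&i\\ i&1\end{smallmatrix}\right]$.
Here $\yb^d=0$, whereas the output of $\mathbf{S}_d$ is $-\bt(t-1)\ub(t-1)$.
So the conclusion of Theorem~\ref{thm:dec} fails.

Next, $\yb^s=\yb$ is Gaussian and independent of $\bt$, with autocovariances
$3,1,0,0,\ldots$ Hence $\eb^s$ is its classical innovation, and
$\yb(t)=\eb^s(t)+\kappa\eb^s(t-1)$ with $\kappa=(3-\sqrt5)/2$. The asGLSSs
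required in Theorem~\ref{thm:conv} are given by
$\hat A_\sigma=\hat B_\sigma=\hat D=0$, $\hat K_\sigma=\kappa$, $\hat C=1$.
But $\eb^s(t)=\sum_{k\ge0}(-\kappa)^k\yb(t-k)$ has covariance $-\kappa$ with
$\bt(t-1)\ub(t-1)$, which is a linear combination of the
$\z^{\ub}_\sigma(t)$. So $(\eb^s,\ub)$ is not white, and
$\eb^s\ne\yb-\hat\yb$.
\end{Example}

\section{Conclusion}
For stationary GLSSs whose input and noise are jointly white and uncorrelated
in every mode, the decomposition of the output and its converse follow from
one commutation relation. The relation is checked on two steps of the
dynamics, which explains why neither the solution formula nor stability is
involved.

\section{Appendix: Proofs of Theorems \ref{thm:dec} and \ref{thm:conv}}
\subsection{Proof of Theorem \ref{thm:dec}}\label{app:dec}
We treat a whole scalar process $a$ as one vector, in the Banach space with
norm $\sup_tE[a(t)^2]^{1/2}$. Operators, membership and orthogonality apply
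to vector processes entry by entry, and $\spn(\rb)$ is the span of the
entries of $\rb$.

For a ZMWSSI process $\rb$, let $\cH^{\rb}$ be the closed span of the entries
of all $\z^{\rb}_w$, $w\in\Sigma^*$. For a subspace
$\cM\subseteq\cH^{\rb}$, let $\cM_-$ be the closed span of
$\bigcup_\sigma Z_\sigma\cM$.

\begin{Lemma}\label{lem:space}
$\cH^{\rb}$ is a Hilbert space with inner product
$\langle a,b\rangle=E[a(t)b(t)]$, for any $t$. Each $Z_\sigma$ is a
contraction on it, and the following hold within it.
\begin{itemize}
\item[(a)] Every vector process $\rb'\in\cH^{\rb}$ is ZMWSSI.
\item[(b)] If $a\perp\cM_-$, then $Z_\sigma a\perp Z_\tau\cM_-$ for all
$\sigma,\tau$.
\item[(c)] If $Z_\sigma a\perp Z_\tau b$ for all $\sigma,\tau$, then
$a\perp b$.
\end{itemize}
\end{Lemma}
\begin{proof}
The generators of $\cH^{\rb}$ are zero mean, jointly wide-sense stationary
and adapted to $\cG_t=\cF^{\rb}_t\vee\cF^-_t$. These properties pass to linear
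combinations and limits, which gives the first claim. Put
\[
q_{\sigma\tau}(t)=E[\p_\sigma(t)\p_\tau(t)\mid\cG_t]/\sqrt{p_\sigma p_\tau}.
\]
By \eqref{eq:ci} and \eqref{eq:adm}, $q_{\sigma\tau}(t)=c_{\rho\sigma\tau}$ on
the event $\{\p_\rho(t-1)\ne0\}$. By \eqref{eq:one} these events cover the
sample space, so $q_{\sigma\tau}(t)\in\{0,1\}$. Hence, for $a\in\cH^{\rb}$,
\[
E[(Z_\sigma a)(t+1)^2]=E[a(t)^2q_{\sigma\sigma}(t)]\le E[a(t)^2].
\]
Since $Z_\sigma$ maps generators to generators, it is a contraction of
$\cH^{\rb}$ into itself.

(a) All $\z^{\rb'}_w$ lie in $\cH^{\rb}$. Also $\cF^{\rb'}_t\subseteq\cG_t$, so
\eqref{eq:ci} holds for $\rb'$ by the tower property.

(b) For $b\in\cM$, the variable $(Z_\rho b)(t)$ has the factor
$\p_\rho(t-1)$. Conditioning on $\cG_t$ therefore gives
\begin{align*}
\langle Z_\sigma a,Z_\tau Z_\rho b\rangle
&=E[a(t)\,(Z_\rho b)(t)\,q_{\sigma\tau}(t)]\\
&=c_{\rho\sigma\tau}\langle a,Z_\rho b\rangle=0.
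\end{align*}

(c) By \eqref{eq:one},
$a(t-1)=\sum_\sigma\alpha_\sigma\sqrt{p_\sigma}(Z_\sigma a)(t)$, and likewise
for $b$.
\end{proof}

In particular, $\cH^{\rb}_-$ is the closed span of the entries of the
$\z^{\rb}_w$ with $w\in\Sigma^+$, and $\cH^{\rb}=\spn(\rb)+\cH^{\rb}_-$. The map
$a\mapsto a(t)$ is an isometry into $L^2$, so it turns orthogonal projections
in $\cH^{\rb}$ into the projections $E_l$.

In this notation \eqref{eq:sys} becomes
\begin{equation}\label{eq:op}
\begin{aligned}
\xb&=\textstyle\sum_\sigma\sqrt{p_\sigma}\,
      Z_\sigma(A_\sigma\xb+B_\sigma\ub+K_\sigma\vb),\\
\yb&=C\xb+D\ub+F\vb.
\end{aligned}
\end{equation}
Given \eqref{eq:op} and condition 1, condition 2 is equivalent to
\begin{equation}\label{eq:two}
(\xb,\et)\text{ is ZMWSSI}\quad\text{and}\quad\et\perp\cH^{(\xb,\et)}_-.
\end{equation}
Indeed, whiteness and Lemma~\ref{lem:space}(c) give $\et\perp\z^{\et}_w$ for
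$w\in\Sigma^+$, so condition 2 implies \eqref{eq:two}. Conversely,
$\xb\in\cH^{(\xb,\et)}_-$ by \eqref{eq:op}, so \eqref{eq:two} and
Lemma~\ref{lem:space}(b) give the remaining relation
$Z_\sigma\et\perp Z_\sigma\xb$.

\begin{Lemma}[Projection lemma]\label{lem:proj}
Let \eqref{eq:sys} be an sGLSS and $\cK=\cH^{(\xb,\et)}$. Let $P$ be the
orthogonal projection of $\cK$ onto a closed subspace $\cM$ satisfying
\begin{equation}\label{eq:M}
\cM=\spn(\ub)+\cM_-.
\end{equation}
Then $P$ commutes with every $Z_\sigma$. Moreover, $\mathbf{S}_d$ is an asGLSS
of $(P\yb,\p)$ with state $P\xb$, and $\mathbf{S}_s$ is an asGLSS of
$(\yb-P\yb,\p)$ with state $\xb-P\xb$.
\end{Lemma}
\begin{proof}
Conditions 1 and 5 give $Z_\tau\ub\perp Z_\sigma\vb$ for all $\sigma,\tau$,
so $\ub\perp\vb$ by Lemma~\ref{lem:space}(c). Together with $\xb\in\cK_-$ and
\eqref{eq:two}, this yields the orthogonal sum
\begin{equation}\label{eq:K}
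\cK=\spn(\ub)\oplus\spn(\vb)\oplus\cK_-.
\end{equation}

Using \eqref{eq:M} twice, we see that $\cM$ is the closed span of $\ub$, the
$Z_\tau\ub$ and the $Z_\tau\cM_-$. Let $a\in\cK$ be orthogonal to $\cM$. Then
$Z_\sigma a$ is orthogonal
\begin{itemize}
\item to $\ub$, because $Z_\sigma a\in\cK_-$;
\item to $Z_\tau\ub$, because $a\in\spn(\vb)\oplus\cK_-$ by \eqref{eq:K},
while $Z_\tau\ub$ is orthogonal to $Z_\sigma\vb$ and, by
Lemma~\ref{lem:space}(b), to $Z_\sigma\cK_-$;
\item to $Z_\tau\cM_-$, by Lemma~\ref{lem:space}(b).
\end{itemize}
So $Z_\sigma$ preserves $\cM^\perp$. It preserves $\cM$ by \eqref{eq:M}, and
hence it commutes with $P$.

By \eqref{eq:M} and \eqref{eq:K}, $P\ub=\ub$ and $P\vb=0$. Applying $P$ and
$I-P$ to \eqref{eq:op} now gives the equations of $\mathbf{S}_d$ and
$\mathbf{S}_s$, with the stated states and outputs. Both systems satisfy
\eqref{eq:two}, by Lemma~\ref{lem:space}(a) and $\et\perp\cK_-$. Condition 1
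holds because a subvector of a white noise is white. Conditions 3 and 4 are
inherited, and condition 5 is void.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dec}]
Apply Lemma~\ref{lem:proj} with $\cM=\cH^{\ub}$. Then $P\yb=\yb^d$ by the
definition of $\yb^d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}\label{app:conv}
\begin{proof}[Proof of Theorem \ref{thm:conv}]
Take an sGLSS of $(\yb,\ub,\p)$, with $\cK$ and $P$ as in the preceding
proof. Consider the subspaces $\cU=\cH^{\ub}$ and $\cY=\cH^{\yb^s}$ of $\cK$.
Since $P\yb^s=0$ and $P$ commutes with the $Z_\sigma$, we have $\cY\perp\cU$.
By \eqref{eq:K} and the definition of $\eb^s$,
\begin{equation}\label{eq:UY}
\cU=\spn(\ub)\oplus\cU_-,\qquad \cY=\spn(\eb^s)\oplus\cY_-.
\end{equation}

\emph{The predictor.}
For every word $w$, $\z^{\yb}_w-\z^{\yb^s}_w=\z^{\yb^d}_w\in\cU$. The
regressors in \eqref{eq:pred} therefore generate $\cU\oplus\cY_-$. This space
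contains $\yb-\eb^s=\yb^d+(\yb^s-\eb^s)$ and is orthogonal to $\eb^s$. Hence
$\hat\yb=\yb-\eb^s$.

\emph{The realization.}
An asGLSS can be read as an sGLSS without noise, by calling its noise the
input. Read $\hat{\mathbf{S}}_d$ and $\hat{\mathbf{S}}_s$ in this way. The
spaces attached to them in Lemma~\ref{lem:proj} contain $\ub$ and $\yb^s$
respectively, and hence contain $\cU$ and $\cY$. By \eqref{eq:UY}, the lemma
applies to the first system with $\cM=\cU$ and to the second with $\cM=\cY$.
The two projections fix the outputs $\yb^d$ and $\yb^s$. So
$\hat{\mathbf{S}}_d$ has a state $\hat\xb^d\in\cU$, and $\hat{\mathbf{S}}_s$
has a state $\hat\xb^s\in\cY$.

Adding the equations of these two systems gives those of $\hat{\mathbf{S}}$,
with state $\hat\xb=\hat\xb^d+\hat\xb^s$ and output $\yb$. The process
$\rb=(\hat\xb,\eb^s,\ub)$ lies in $\cU\oplus\cY\subseteq\cK$, so it is ZMWSSI.
Also $\cH^{\rb}_-\subseteq\cU_-\oplus\cY_-$, which is orthogonal to
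$(\eb^s,\ub)$ by \eqref{eq:UY}. This is \eqref{eq:two}. The processes $\eb^s$
and $\ub$ are white by hypothesis, and $\z^{\eb^s}_w\perp\z^{\ub}_{w'}$ for all
$w,w'$ because $\cY\perp\cU$. This gives conditions 1 and 5. Conditions 3 and
4 are inherited from $\hat{\mathbf{S}}_d$ and $\hat{\mathbf{S}}_s$.
\end{proof}

\end{document}
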